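# The universal threshold for penalized wavelet monotone regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how large the $\ell_1$ penalty must be when wavelet regression is carried out under a monotonicity constraint. The setting is equispaced regression with Gaussian noise of known variance $\sigma^2$, a bounded regression function, and a periodized basis of smooth compactly supported wavelets. The universal threshold $\sigma\sqrt{2\log n}$ can be lowered to $\sigma\sqrt{(2/3)\log n}$. With any constant smaller than $2/3$, the total squared error at a linear function grows like a power of $n$. Under a sign constraint on the $m$-th differences, the constant is $2/(2m+1)$. We also find the exact asymptotic minimax risk over constrained functions with at most $s$ nonzero wavelet coefficients, for $\log n\ll s\ll n^{1/(2m+1)}$. The constrained estimator attains it with a threshold depending on $s$. Thresholding first and isotonizing afterwards is less efficient. It requires the threshold $\sigma\sqrt{\log n}$, and for $s=\lfloor n^\alpha\rfloor$ with $0<\alpha<1/3$ its best maximum risk is asymptotically $3/2$ times the minimax risk.

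*Key words and phrases:* Constrained curve fitting; Isotonic regression; Minimax constant; Oracle inequality; Wavelet thresholding.

*AMS subject classifications:* Primary 62G08; secondary 62C20.

## 1 Introduction

A regression curve is often known to be increasing and is also expected to have few large wavelet coefficients. Each assumption has its own estimator. For a bounded increasing function observed at $n$ points, isotonic regression has total squared error $O(n^{1/3})$, as shown by Zhang [18]. Refinements and results for convex regression are in Chatterjee, Guntuboyina and Sen [5], Bellec [2] and Shang [16]. For sparse functions, Donoho and Johnstone [9] introduced soft thresholding at the universal level $\sqrt{2\log n}$, here and below for unit noise variance. The minimax risk over vectors with $s=o(n)$ nonzero coefficients is asymptotic to $2s\log(n/s)$; see Donoho, Johnstone, Hoch and Stern [10] and Johnstone [11].

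The two assumptions can be combined in two natural ways. One may smooth first and then project onto the monotone functions, as Mammen [12] and Mammen, Marron, Turlach and Wand [13] do for linear smoothers. Antoniadis, Bigot and Gijbels [1] instead minimize the $\ell_1$-penalized least-squares criterion directly over the monotone functions. They keep the threshold $\sqrt{2\log n}$, and bound the risk by that of unconstrained thresholding plus a positive remainder. Such a bound cannot show any benefit from the constraint.

The level $\sqrt{2\log n}$ is designed to suppress $n$ noise coefficients, yet a monotone function cannot follow most of them. This suggests the question studied here: *what is the universal threshold of the constrained problem, and does it matter whether the constraint is imposed during or after thresholding?*

Smaller tuning parameters for the Lasso are known to be possible when the design is correlated (van de Geer and Lederer [17]) or the sparsity is known (Bellec, Lecué and Tsybakov [3]). Neither mechanism involves a shape constraint. Pnevmatikakis [15] computes the optimal weight of a total variation penalty for monotone step functions, using the small-noise theory of Oymak and Hassibi [14]. That theory depends only on the subdifferential at the true signal. It therefore does not see the constraint at a strictly increasing signal. We know of no earlier answer to the question above.

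We work with bounded functions, Gaussian noise and smooth periodized wavelets. Unconstrained thresholding pays its risk at zero about $n$ times on a sparse signal. We show that the estimator of [1] pays it only about $n^{1/3}$ times, and we prove a matching lower bound for this term. At a linear function, the smallest thresholds of the form $\sqrt{2\beta\log n}$ that keep the risk polylogarithmic are
$$\sqrt{2\log n},\qquad \sqrt{\log n},\qquad \sqrt{\tfrac23\log n}$$
for thresholding, for thresholding followed by projection, and for the estimator of [1], respectively. Over monotone functions with $n^\alpha$ nonzero coefficients, $0<\alpha<1/3$, only the last of the three can be tuned to be asymptotically minimax.

Section 2 describes the estimator and the assumptions. Section 3 gives two deterministic inequalities that explain the effect of the constraint. The risk bounds are in Section 4, and the two-step estimator is studied in Section 5. Section 6 discusses extensions and limitations. Appendix A collects standard facts and Appendix B contains the proofs.

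## 2 Description of the estimator

Let $n\ge 8$ be a power of two. We observe
$$y_i=f(i)+\epsilon_i,\qquad i=1,\dots,n, \tag{2.1}$$
where $f(i)$ is the value of the regression function at $i/n$ and the $\epsilon_i$ are independent standard normal variables. A general known variance is handled by rescaling. The risk is $R(\hat f,f)=E\|\hat f-f\|_2^2$, without division by $n$. Intervals of indices are sets of integers.

Write $\Delta_Lg(i)=g(i+L)-g(i)$ and $\Delta=\Delta_1$. For a fixed integer $m\ge1$, let
$$K_m=\{g\in\mathbb R^n:\ \Delta^m g(i)\ge0,\ 1\le i\le n-m\}.$$
Thus $K_1$ consists of the nondecreasing sequences and $K_2$ of the convex ones.

Let $W$ be the periodized orthogonal discrete wavelet transform, taken to full depth. We assume that the scaling function and the wavelet are compactly supported and of class $C^m$, and that the wavelet has $m+1$ vanishing moments. Daubechies wavelets and symlets of sufficiently high order qualify. The Haar wavelet does not.

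The rows $\psi_I$ of $W$ have a scale $\ell_I\in\{2,4,\dots,n\}$ and a position $x_I\in\{\ell_I,2\ell_I,\dots,n\}$. There is one row for each such pair, together with the constant row, to which we assign $\ell_I=x_I=n$. For some integer $c_0\ge1$ the following properties hold (see Appendix A).

- **(W1)** $\psi_I$ vanishes outside $I^*=[x_I-c_0\ell_I,\ x_I+c_0\ell_I]$, taken modulo $n$.
- **(W2)** If $I^*\subset[1,n]$, then $\psi_I$ is orthogonal to the polynomials of degree at most $m$.
- **(W3)** $\|\Delta^k\psi_I\|_\infty\le c_0\ell_I^{-k-1/2}$ for $0\le k\le m$.

For $\lambda\ge0$ the constrained estimator is
$$\hat f^c_\lambda=\arg\min_{g\in K_m}\Big(\tfrac12\|y-g\|_2^2+\lambda\|Wg\|_1\Big). \tag{2.2}$$
For $m=1$ this is problem (2.5) of [1], where the extension to other shape constraints is also proposed. Without the constraint, the minimizer is $\hat f_\lambda=W^T\mathrm{st}_\lambda(Wy)$, where $\mathrm{st}_\lambda(x)=\mathrm{sign}(x)(|x|-\lambda)_+$ acts on each coordinate.

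We write $\theta=Wf$ and $z=W\epsilon$. Positive constants $c,C$ depend only on $m$, on the wavelet, and on parameters declared fixed in the statement at hand.

## 3 Wavelet coefficients under a shape constraint

Let $f\in K_m$, and define the nonnegative measure $\mu(E)=\sum_{i\in E}\Delta^mf(i)$ on $[1,n-m]$. Put $c_1=c_0+m$ and $U_L(I)=[x_I-c_1L,\ x_I+c_1L]$. For a power of two $A\ge1$, set
$$u_A(I)=\begin{cases}\ell_I^{\,m-1/2}\,\mu\big(U_{A\ell_I}(I)\big)&\text{if }U_{A\ell_I}(I)\subset[1,n-m],\\ \infty&\text{otherwise.}\end{cases}$$
This number measures how much room the constraint leaves around $f$ in the direction $\psi_I$.

### 3.1 Domination by coarser scales

In the monotone case, a coefficient of $g-f$ that is much larger than $u_A(I)$ requires a steep rise of $g$. The rise cannot be undone by a later fall. It therefore also appears at coarser scales, where the penalty charges more for it.

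**Proposition 3.1** *There is a constant $C_1\ge1$ with the following property. If $f,g\in K_m$ and $\eta=W(g-f)$, then for every power of two $A\ge1$ and every set $B$ of indices,*
$$\sum_{I\in B}|\eta_I|\le C_1A^{-1/2}\|\eta\|_1+C_1\sum_{I\in B}u_A(I).$$

Proof: deferred to Appendix B. □

The inequality resembles the null space property of compressed sensing (Cohen, Dahmen and DeVore [6]), but it places no restriction on the size of $B$.

### 3.2 The number of free coefficients

**Proposition 3.2** *If $f\in K_m$ and $\|f\|_\infty\le V$, then for every $\delta>0$ and every power of two $A\ge 1$,*
$$\sum_I\min\{1,u_A(I)/\delta\}\le CA\big\{(nV^2/\delta^2)^{1/(2m+1)}+\log n\big\}.$$

Proof: deferred to Appendix B. □

## 4 Asymptotic properties

Define
$$r(\lambda)=\frac{e^{-\lambda^2/2}}{(1+\lambda)^3},\qquad N=\{nV^2(1+\lambda)^2\}^{1/(2m+1)},\qquad Q_\lambda(f)=\sum_I\min\{(\lambda+2)^2,\ 4\lambda|\theta_I|\}.$$
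Up to constants, $r(\lambda)$ is the risk of soft thresholding at a zero coefficient. The quantity $Q_\lambda(f)$ is the usual Lasso oracle term. It is at most $s(\lambda+2)^2$ when $\theta$ has $s$ nonzero entries.

**Theorem 4.1** *Let $f\in K_m$ and $\|f\|_\infty\le V$. For all $\lambda\ge0$ and $0<\varepsilon\le1$,*
$$R(\hat f^c_\lambda,f)\le(1+\varepsilon)\,Q_\lambda(f)+\frac C\varepsilon\,r(\lambda)\,(N+\log n).$$

For $\lambda=0$ and $m=1$ this gives the order of the bound of Zhang [18]. For positive $\lambda$ the gains from the two assumptions multiply: the risk bound of shape-constrained least squares is reduced by the Gaussian tail factor of thresholding.

The next theorem shows that the term $r(\lambda)N$, including its power of $1+\lambda$, is the true order of the risk whenever it is a sufficiently large multiple of the other terms.

**Theorem 4.2** *Fix $\kappa>0$. Suppose that $\|f\|_\infty\le V$, that $\Delta^mf\ge\kappa Vn^{-m}$ everywhere, and that $1\le N\le n$. Then*
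$$R(\hat f^c_\lambda,f)\ge c\,r(\lambda)N-C\{Q_\lambda(f)+r(\lambda)\log n\}.$$

Our test function is
$$f^0(i)=\tfrac V2\,(i/n)^m .$$
It satisfies $\Delta^mf^0\ge\frac V2n^{-m}$. By (W2), its number $s_0$ of nonzero wavelet coefficients is at most $C\log n$.

**Corollary 4.1** *Fix $V>0$ and let $\lambda_m=\sqrt{\frac{2}{2m+1}\log n}$. Uniformly over $f\in K_m$ with $\|f\|_\infty\le V$,*
$$R(\hat f^c_{\lambda_m},f)\le(1+o(1))\,Q_{\lambda_m}(f)+o(1).$$
*If $\lambda=\sqrt{2\beta\log n}$ with fixed $0<\beta<1/(2m+1)$, then $Q_\lambda(f^0)=O(\log^2n)$, while*
$$R(\hat f^c_\lambda,f^0)\asymp n^{\frac1{2m+1}-\beta}\,(\log n)^{\frac1{2m+1}-\frac32}.$$

Proof: at $\lambda=\lambda_m$ we have $r(\lambda)(N+\log n)=O((\log n)^{-7/6})$. The first claim is then Theorem 4.1 with $\varepsilon=1/\log n$. The second follows from Theorems 4.1 and 4.2. □

The universal threshold is therefore $\sqrt{(2/3)\log n}$ for monotone regression and $\sqrt{(2/5)\log n}$ for convex regression. To compare (2.2) with arbitrary estimators, let
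$$\mathcal F_m(s,V)=\big\{f\in K_m:\ \|f\|_\infty\le V,\ \#\{I:\theta_I\ne0\}\le s\big\}.$$

**Theorem 4.3** *Fix $V>0$, and suppose that $s/\log n\to\infty$ and $s=o(n^{1/(2m+1)})$. Then*
$$\inf_{\hat f}\ \sup_{f\in\mathcal F_m(s,V)}R(\hat f,f)\sim 2s\log\frac{n^{1/(2m+1)}}{s},$$
*where the infimum is over all estimators. This value is attained asymptotically by $\hat f^c_\lambda$ with $\lambda^2=2\log(n^{1/(2m+1)}/s)$.*

If in addition $s=n^{o(1)}$, Corollary 4.1 shows that $\lambda_m$ is asymptotically minimax as well. This choice uses neither $s$ nor $V$.

The three theorems are proved in Appendix B. The main step applies Proposition 3.1 to the random set of noise coefficients that come near the threshold or exceed it.

## 5 Comparison with a two-step estimator

In this section $m=1$. Let $\Pi$ be the Euclidean projection onto $K_1$, and let $\tilde f_\lambda=\Pi\hat f_\lambda$ be the isotonic regression of the thresholded curve. Put
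$$T=\big\{n(1+\lambda)^{-2}e^{-\lambda^2}\big\}^{1/3}.$$

**Proposition 5.1** *Fix $V>0$.*

*(i) For all $\lambda\ge0$, all $s$ and all $f\in\mathcal F_1(s,V)$,*
$$R(\tilde f_\lambda,f)^{1/2}\le(1+\lambda)\sqrt s+C(\log n)^3(1+T)^{1/2}.$$

*(ii) Fix $0<\beta<1/2$. For all large $n$ and all $0\le\lambda\le\sqrt{2\beta\log n}$,*
$$R(\tilde f_\lambda,f^0)\ge c\,T(\log n)^{-16}.$$

Proof: deferred to Appendix B. □

**Theorem 5.1** *Fix $V>0$ and $0<\alpha<1/3$. Let $s=\lfloor n^\alpha\rfloor$ and $\mathcal F=\mathcal F_1(s,V)$. Then*
$$\begin{aligned}
\inf_{\lambda\ge0}\ \sup_{f\in\mathcal F}R(\hat f_\lambda,f)&\sim 2(1-\alpha)\,s\log n,\\
\inf_{\lambda\ge0}\ \sup_{f\in\mathcal F}R(\tilde f_\lambda,f)&\sim (1-3\alpha)\,s\log n,\\
\inf_{\lambda\ge0}\ \sup_{f\in\mathcal F}R(\hat f^c_\lambda,f)&\sim \tfrac23(1-3\alpha)\,s\log n.
\end{aligned}$$
*The last expression is also the asymptotic minimax risk.*

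Proof: deferred to Appendix B. □

| Estimator | Critical value $\beta^*$ | Risk for $0<\beta<\beta^*$ |
|---|---|---|
| Thresholding, $\hat f_\lambda$ | $1$ | $n^{1-\beta+o(1)}$ |
| Thresholding then projection, $\tilde f_\lambda$ | $1/2$ | $n^{(1-2\beta)/3+o(1)}$ |
| Constrained estimator, $\hat f^c_\lambda$ | $1/3$ | $n^{1/3-\beta+o(1)}$ |

Table 1: *Risk at the linear function $f^0$ for $\lambda=\sqrt{2\beta\log n}$. For fixed $\beta\ge\beta^*$ the risk is bounded by a power of $\log n$. The rows follow from (A.3), Proposition 5.1 and Section 4.*

The proof shows where the two-step estimator loses. Projection can fit a surviving fine-scale noise wavelet by a jump with a long flat stretch on each side. In (2.2) the penalty acts on the final curve, so it charges for the coarse-scale coefficients of such a step.

## 6 Concluding Remarks

For the estimator of [1], the shape constraint reduces the number of noise coefficients that the penalty must control from $n$ to about $n^{1/(2m+1)}$. The proof of Theorem 4.1 uses only that each $z_I$ is standard normal, and not their independence. It also applies when $K_m$ in (2.2) is replaced by a closed convex subset containing $f$, such as the increasing convex sequences.

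The results concern a single deterministic threshold for all scales. Data-driven and level-dependent thresholds are not analysed, although the lower bound in Theorem 4.3 covers them. For small coefficients, $Q_\lambda$ is larger than the ideal risk $\sum_I\min(\theta_I^2,\lambda^2)$, and we do not claim Theorem 4.1 with the latter. We have not studied the size of the gain at moderate sample sizes.

## Appendix A

This appendix records the standard facts used in the proofs.

**• Discrete wavelets**

Let $\phi$ and $\psi$ be the scaling function and the wavelet (see Daubechies [7]). A nonconstant row $\psi_I$ is the $n$-periodization of the sequence
$$i\mapsto \ell_I^{-1/2}\int\psi\Big(\frac{i+u-x_I}{\ell_I}\Big)\phi(u)\,du .$$
Compact support and $\psi\in C^m$ give (W1) and (W3). If $P$ is a polynomial of degree at most $m$, then so is $\sum_iP(i)\phi(\cdot-i)$, and this gives (W2).

**• Gaussian tails**

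Put
$$\tau=(1+\lambda)^{-1},\qquad p=\tau e^{-\lambda^2/2},$$
so that $r(\lambda)=\tau^2p$ and $T^3=np^2$. For a standard normal variable $\zeta$,
$$P(|\zeta|>\lambda+w\tau)\le Cp\,e^{-w}\quad(w\ge-1), \tag{A.1}$$
$$cp\le P(|\zeta|>\lambda+\tau)<1/2. \tag{A.2}$$
Indeed, $P(|\zeta|>x)\asymp(1+x_+)^{-1}e^{-x^2/2}$ for $x\ge-1$. For $x=\lambda+w\tau$ we have $1+x_+\ge(1+\lambda)/2$. Also $x^2/2\ge\lambda^2/2+w-1/2$, because $(w\tau)^2/2\ge w\tau-1/2$. This gives (A.1). For (A.2), use $1\le\lambda+\tau\le\lambda+1$ and $(\lambda+\tau)^2\le\lambda^2+3$. Together the two bounds imply
$$E\,\mathrm{st}_\lambda(\zeta)^2\asymp r(\lambda). \tag{A.3}$$

**• Convexity and projection**

If $G+\frac12\|\cdot\|_2^2$ is concave and $\hat\eta$ maximizes $G$ over a convex set containing $0$, then $G(\hat\eta)\ge G(0)+\frac12\|\hat\eta\|_2^2$.

The projection $\Pi$ is nonexpansive in $\ell_2$. Its fitted values are block averages, so $\|\Pi v\|_\infty\le\|v\|_\infty$. For $f\in K_1$, the vector $h=\Pi(f+\xi)-f$ maximizes $\langle\xi,h\rangle-\frac12\|h\|_2^2$ over $K_1-f$, and
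$$\|h\|_2^2\le\langle\xi,h\rangle\le\|\xi\|_2^2. \tag{A.4}$$

## Appendix B. Proofs

Let $b_L(k)\ge0$ be the coefficient of $x^k$ in $(1+x+\dots+x^{L-1})^m$. Then $\sum_kb_L(k)=L^m$ and
$$\Delta_L^mg(x)=\sum_{k=0}^{m(L-1)}b_L(k)\,\Delta^mg(x+k),\qquad 1\le x\le n-mL. \tag{B.1}$$

**Lemma B.1** *Let $f,g\in K_m$, $h=g-f$ and $\eta=Wh$. Let $L\ge\ell$ be an integer, and let $B$ be a set of indices of scale $\ell$ with $U_L(I)\subset[1,n-m]$. There is a set $X\subset[1,n-mL]$ with $\#X\le CL\,\#B$ such that*
$$\sum_{I\in B}|\eta_I|\le C\ell^{m-1/2}\Big\{\sum_{I\in B}\mu(U_L(I))+L^{-m}\sum_{x\in X}|\Delta^m_Lh(x)|\Big\}.$$

**Proof:** let $\nu$ be the nonnegative measure with masses $\Delta^mg(i)$. For $I\in B$, properties (W1)–(W3) show that the $m$-fold partial sums of $\psi_I$ are supported in $I^*$ and bounded by $C\ell^{m-1/2}$. Summing by parts $m$ times gives
$$|\eta_I|\le C\ell^{m-1/2}(\mu+\nu)(I^*). \tag{B.2}$$
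The intervals $I^*$ of one scale have bounded overlap. With $D=\bigcup_{I\in B}I^*$ we obtain
$$\sum_{I\in B}|\eta_I|\le C\ell^{m-1/2}(\mu+\nu)(D).$$

Let $X=D-[0,m(L-1)]$ and $U=\bigcup_{I\in B}U_L(I)$. Then $X+[0,m(L-1)]\subset U$, so $X\subset[1,n-mL]$. The function $i\mapsto\sum_{x\in X}b_L(i-x)$ takes values between $0$ and $L^m$, equals $L^m$ on $D$, and vanishes outside $U$. Applying (B.1) to $g$ and to $f$ gives
$$L^m\nu(D)\le\sum_{x\in X}\Delta_L^mg(x)\le L^m\mu(U)+\sum_{x\in X}|\Delta_L^mh(x)|.$$
Since $D\subset U$, the lemma follows. □

**Proof of Proposition 3.1:** we may assume that $u_A(I)<\infty$ on $B$. Apply Lemma B.1 at each scale $\ell$ with $L=A\ell$. Since $\ell^{m-1/2}L^{-m}\le A^{-1/2}L^{-1/2}$, it is enough to prove
$$\sum_{L\text{ dyadic}}L^{-1/2}\|\Delta_L^mh\|_1\le C\|\eta\|_1. \tag{B.3}$$
This is a discrete form of the classical bound for the $B^{1/2}_{1,1}$ seminorm defined by moduli of smoothness (see DeVore and Lorentz [8]). By the triangle inequality it suffices to check it for $h=\psi_I$. By (W1), (W3) and (B.1),
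$$\|\Delta_L^m\psi_I\|_1\le\min\big\{2^m\|\psi_I\|_1,\ L^m\|\Delta^m\psi_I\|_1\big\}\le C\ell_I^{1/2}\min\{1,(L/\ell_I)^m\}.$$
Multiplying by $L^{-1/2}$ and summing two geometric series proves (B.3). □

**Proof of Proposition 3.2:** sum (B.1) for $f$ over $1\le x\le n-mL$. The right side is at least $L^m\mu([mL,n-mL])$. The left side telescopes to at most $2L$ terms $\pm\Delta_L^{m-1}f(x)$, so it is at most $2^mLV$. Taking $L=\lfloor d/(2m)\rfloor$ gives
$$\mu([d/2,n-d/2])\le CVd^{1-m},\qquad 2m\le d\le n. \tag{B.4}$$

Let $d_I=\min(x_I,n-x_I)$. At each scale at most $CA$ indices satisfy $d_I<4c_1A\ell_I$. Together they contribute at most $CA\log n$.

Group the other indices by their scale $\ell$ and by the power of two $d$ with $d\le d_I<2d$. A group has at most $Cd/\ell$ members, and a nonempty group has $d>2c_1A\ell\ge2m$. The windows $U_{A\ell}(I)$ of its members lie in $[d/2,n-d/2]$ and overlap at most $CA$ times. By (B.4), the group contributes at most
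$$CA\min\Big\{\frac d\ell,\ \frac{V\sqrt d}{\delta}\Big(\frac d\ell\Big)^{1/2-m}\Big\}.$$
The sum over dyadic $\ell$ is at most $CA(V^2d/\delta^2)^{1/(2m+1)}$. Summing over dyadic $d\le n$ completes the proof. □

**Lemma B.2** *Let $f\in K_m$, $\|f\|_\infty\le V$ and $e_I=(|z_I|-\lambda+\tau)_+$. For each $t>0$ there is a random variable $Z_t\ge0$ such that, simultaneously for all $\eta\in W(K_m-f)$,*
$$\sum_Ie_I|\eta_I|\le\tau\|\eta\|_1+t\|\eta\|_2^2+Z_t,$$
*and*
$$EZ_t\le Cr(\lambda)\big\{t^{-\frac{2m-1}{2m+1}}N+t^{-1}\log n\big\}.$$

**Proof:** for $k\ge1$ let $B_k=\{I:(k-1)\tau<e_I\le k\tau\}$. By (A.1), $P(I\in B_k)\le Cpe^{-k}$. Let $A_k$ be the least power of two with $A_k\ge4C_1^2k^6$, and put $\delta=\tau/t$.

On $B_k'=\{I\in B_k:u_{A_k}(I)\le\delta\}$, Proposition 3.1 gives
$$\sum_{I\in B_k'}e_I|\eta_I|\le\frac{\tau}{2k^2}\|\eta\|_1+C_1k\tau\sum_{I\in B_k'}u_{A_k}(I).$$
On $B_k\setminus B_k'$ use $e_I|\eta_I|\le t\eta_I^2+k^2\tau^2/(4t)$. The sets $B_k$ are disjoint and $\sum_k1/(2k^2)<1$. Hence the first claim holds with
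$$Z_t=\frac{C_1\tau^2}{t}\sum_{k\ge1}k^2\sum_{I\in B_k}\min\{1,u_{A_k}(I)/\delta\}.$$
The numbers $u_{A_k}(I)$ are deterministic. By Proposition 3.2,
$$EZ_t\le\frac{C\tau^2p}{t}\sum_{k\ge1}k^8e^{-k}\,\big\{t^{2/(2m+1)}N+\log n\big\},$$
which is the second claim. □

**Proof of Theorem 4.1:** the error $\hat\eta=W(\hat f_\lambda^c-f)$ maximizes
$$G(\eta)=\sum_I\Big\{z_I\eta_I+\lambda|\theta_I|-\lambda|\theta_I+\eta_I|-\tfrac12\eta_I^2\Big\}$$
over $W(K_m-f)$, and $G(0)=0$. As in the usual analysis of the Lasso, we separate the set $S=\{I:4\lambda|\theta_I|>(\lambda+2)^2\}$ of large coefficients.

For $I\notin S$, the $I$-th summand is at most
$$(|z_I|-\lambda)|\eta_I|+2\lambda|\theta_I|\le(e_I-\tau)|\eta_I|+2\lambda|\theta_I|.$$
For $I\in S$, it is at most
$$(|z_I|+\lambda)|\eta_I|-\tfrac12\eta_I^2\le\tfrac12(|z_I|+\lambda+1)^2-\tau|\eta_I|.$$
Put $Y=\sum_{I\in S}(|z_I|+\lambda+1)^2+4\lambda\sum_{I\notin S}|\theta_I|$, so that $EY\le Q_\lambda(f)$. Strong concavity and Lemma B.2 give, for every $t>0$,
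$$\tfrac12\|\hat\eta\|_2^2\le G(\hat\eta)\le\tfrac12Y+t\|\hat\eta\|_2^2+Z_t. \tag{B.5}$$
Take $t=\varepsilon/4$, for which $(1-2t)^{-1}\le1+\varepsilon$, and take expectations. □

The lower bounds use perturbations at a single scale. Let $M\le n/2$ be a power of two, and let $v$ be a combination of the $\psi_I$ of scale $n/M$ with coefficients bounded in absolute value by $a$. By (W1) and (W3),
$$\|v\|_\infty\le Ca(M/n)^{1/2},\qquad\|\Delta^mv\|_\infty\le Ca(M/n)^{m+1/2}. \tag{B.6}$$
Consequently, for fixed $V$ there is $c_2>0$ such that
$$a^2M^{2m+1}\le c_2n\quad\Longrightarrow\quad f^0+v\in K_m\ \text{ and }\ \|f^0+v\|_\infty\le V. \tag{B.7}$$

**Proof of Theorem 4.2:** we bound the maximum of $G$ from below and then use (B.5) to show that the maximizer cannot be small. This way of locating a maximizer follows Chatterjee [4].

Let $M$ be the largest power of two not exceeding $\min(N,n/2)$, so that $M\ge N/2$. At scale $n/M$ put
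$$\eta^0_I=a\,\mathrm{sign}(z_I)\,1\{|z_I|>\lambda+\tau\},$$
and put $\eta_I^0=0$ at all other scales. We have $M^{m+1/2}\le\sqrt n\,V/\tau$. By (B.6), $\eta^0$ is feasible when $a=c\tau$ with a sufficiently small $c\le1$. By (A.2),
$$EG(\hat\eta)\ge EG(\eta^0)\ge\big(a\tau-\tfrac12a^2\big)M\,P(|\zeta|>\lambda+\tau)\ge c_3\,r(\lambda)N$$
for some $c_3>0$. For $t\ge1$, (B.5) now gives
$$c_3\,r(\lambda)N\le\tfrac12Q_\lambda(f)+tR(\hat f^c_\lambda,f)+Cr(\lambda)\{t^{-1/3}N+\log n\}.$$
Choose a constant $t\ge1$ with $Ct^{-1/3}\le c_3/2$ and rearrange. □

**Proof of Theorem 4.3:** put $w=n^{1/(2m+1)}/s$, which tends to infinity. For $\lambda^2=2\log w$ we have $Q_\lambda(f)\le s(\lambda+2)^2$ on $\mathcal F_m(s,V)$, and $r(\lambda)(N+\log n)=O(s)$. Theorem 4.1 with $\varepsilon=1/\lambda$ gives the upper bound.

For the lower bound we add to $f^0$ the independent-blocks prior of the unconstrained sparse problem (see Johnstone [11]). Let $s'=s-s_0$, so that $s'\sim s$. Let $M$ be the largest power of two with $2M^{2m+1}\log w\le c_2n$, and let $b=\lfloor M/s'\rfloor$. Then $b\asymp w(\log w)^{-1/(2m+1)}$. Hence $b\le w$ for large $n$, and $\log b\sim\log w$.

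Fix $0<\gamma<1$ and put $a=\sqrt{2\gamma\log b}$. Choose $s'$ disjoint sets of $b$ indices at scale $n/M$. In each set, independently, add $a$ to one uniformly chosen coefficient of $f^0$. By (B.7), this prior is supported on $\mathcal F_m(s,V)$.

Consider one of these sets, and label its true spike location $1$. The posterior probability of that location is
$$\pi=\frac{e^{a^2+az_1}}{e^{a^2+az_1}+\sum_{k=2}^be^{az_k}}\le\frac{e^{az_1}}{\#\{2\le k\le b:z_k>a\}}.$$
The last denominator is binomial with mean $b^{1-\gamma+o(1)}$, while the numerator is $b^{o_P(1)}$. Thus $\pi\to0$ in probability. The posterior mean of the spike coordinate is $a\pi$, so the Bayes risk on this set is at least $a^2E(1-\pi)^2\sim a^2$. The Bayes risks of the $s'$ sets add. The minimax risk is therefore at least $(1-o(1))\,2\gamma s\log w$, and we let $\gamma\uparrow1$. □

**Proof of Proposition 5.1:** let $\xi=W^T\mathrm{st}_\lambda(z)$, $h=\Pi(f+\xi)-f$, $\eta=Wh$ and $\rho=1+E\|h\|_2^2$.

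The difference $\mathrm{st}_\lambda(\theta_I+z_I)-\theta_I-\mathrm{st}_\lambda(z_I)$ vanishes when $\theta_I=0$, and is always at most $\lambda+|z_I|$ in absolute value. Since $\Pi$ is nonexpansive, every $f\in\mathcal F_1(s,V)$ satisfies
$$\big|R(\tilde f_\lambda,f)^{1/2}-(\rho-1)^{1/2}\big|\le(1+\lambda)\sqrt s. \tag{B.8}$$

*Step 1.* We prove that
$$E\langle\xi,h\rangle\le C(\log n)^3\big\{\rho^{1/2}+(T^3\rho)^{1/4}\big\}. \tag{B.9}$$
Let $\Omega=\{\max_I|z_I|\le\log n\}$. By (A.4) and the Cauchy–Schwarz inequality, the complement of $\Omega$ contributes at most $\{E\|z\|_2^4\,P(\Omega^c)\}^{1/2}\le C$. On $\Omega$,
$$\langle\xi,h\rangle\le\log n\sum_\ell\Sigma_\ell,\qquad\Sigma_\ell=\sum_{I\in B_\ell}|\eta_I|,\qquad B_\ell=\{I:\ell_I=\ell,\ |z_I|>\lambda\}.$$
Each index of scale $\ell$ lies in $B_\ell$ with probability at most $Cp$. Put $L=\lceil\sqrt{n\rho}\,\rceil$, and consider three ranges of scales.

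(a) Suppose $\ell\le1+pL$. On $\Omega$, (W1) and (W3) give $\|\xi\|_\infty\le C\log n$. Hence $h$ is a difference of two monotone sequences bounded by $C\log n$. Use (B.2) for the interior wavelets, and $|\eta_I|\le C\sqrt\ell\,\|h\|_\infty$ for the boundedly many others. On $\Omega$ this gives
$$\Sigma_\ell\le C\sqrt\ell\,\log n\le C(1+pL)^{1/2}\log n.$$

(b) Suppose $\ell>L$. By the Cauchy–Schwarz inequality,
$$E\Sigma_\ell\le(\rho\,E\#B_\ell)^{1/2}\le C(pn\rho/L)^{1/2}.$$

(c) Suppose $1+pL<\ell\le L$. At most $CL/\ell$ indices of scale $\ell$ have $U_L(I)\not\subset[1,n-1]$. As in (b), their expected contribution is at most $C(pL\rho/\ell)^{1/2}\le C\rho^{1/2}$. Let $B'$ consist of the other members of $B_\ell$. Lemma B.1 and the Cauchy–Schwarz inequality give
$$\sum_{I\in B'}|\eta_I|\le C\sqrt\ell\,\Big\{\sum_{I\in B'}\mu(U_L(I))+(\#B'/L)^{1/2}\|h\|_2\Big\}.$$
The windows overlap at most $CL/\ell$ times, and $\mu$ has total mass at most $2V$. The expectation is therefore at most
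$$C\{pL/\sqrt\ell+(pn\rho/L)^{1/2}\}\le C\{(pL)^{1/2}+(pn\rho/L)^{1/2}\}.$$

Both $(pL)^{1/2}$ and $(pn\rho/L)^{1/2}$ are of order $(T^3\rho)^{1/4}$. Summing over the $\log_2n$ scales proves (B.9).

By (A.4), $\rho\le1+E\langle\xi,h\rangle$. With (B.9) this gives $\rho\le C(\log n)^6(1+T)$. Part (i) now follows from (B.8).

*Step 2.* Let $f=f^0$ and $\lambda^2\le2\beta\log n$ with $\beta<1/2$. Then $T\ge n^{(1-2\beta)/3-o(1)}$ uniformly in $\lambda$. We prove that
$$E\langle\xi,h\rangle\ge c\tau^2T. \tag{B.10}$$

Let $\ell$ and $A$ be the least powers of two with $\ell\ge T^2$ and $A\ge4c_0/p$, and now put $L=A\ell$. Then $L\asymp p^{1/3}n^{2/3}$, so $2\le\ell<L\le n$ for large $n$. Moreover,
$$\sqrt\ell\,L/n\asymp p,\qquad L^3/n^2\asymp p. \tag{B.11}$$
Partition $[1,n]$ into blocks of length $L$. Call an index of scale $\ell$ admissible if $I^*$ lies in one block. There are at least $n/(2\ell)$ admissible indices.

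Let $I$ be admissible, with block $[i_0+1,i_0+L]$, and put $\Psi_I(x)=\sum_{i>x}\psi_I(i)$. Summation by parts gives
$$1=\sum_x\Psi_I(x)\,\Delta\psi_I(x)\le C\ell^{-1/2}\|\Psi_I\|_\infty.$$
Hence $|\Psi_I(j_I)|\ge c\sqrt\ell$ for some $j_I\in[i_0+1,i_0+L-1]$. Let $\varsigma_I$ be the sign of $\Psi_I(j_I)$. Define
$$v_I(i)=\frac V{2n}\big\{L\,1(i>j_I)-(i-i_0)\big\}$$
on the block, and $v_I=0$ elsewhere. Then $\Delta v_I\ge-V/(2n)$ on $[i_0,i_0+L-1]$, and $\Delta v_I=0$ elsewhere. By (W2) and (B.11),
$$\varsigma_I\langle\psi_I,v_I\rangle=\frac{VL}{2n}|\Psi_I(j_I)|\ge cp,\qquad\|v_I\|_2^2\le Cp.$$

Let $\mathcal E_I$ be the event that $\varsigma_Iz_I>\lambda+\tau$ and that $|z_{I'}|\le\lambda+\tau$ for every other admissible $I'$ in the same block. Since $Ap\le C$, (A.1) and (A.2) give $P(\mathcal E_I)\ge cp$. At most one of these events occurs in each block. Since $\Delta f^0=V/(2n)$, the vector
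$$h^0=\omega\sum_I1_{\mathcal E_I}v_I$$
satisfies $f^0+h^0\in K_1$ for every $0\le\omega\le1$.

For $I'\ne I$, the event $\mathcal E_I$ is invariant under a change of sign of $z_{I'}$. Hence $E[1_{\mathcal E_I}\mathrm{st}_\lambda(z_{I'})]=0$. The maximizing property of $h$ now gives
$$E\langle\xi,h\rangle\ge E\big\{\langle\xi,h^0\rangle-\tfrac12\|h^0\|_2^2\big\}\ge\sum_IP(\mathcal E_I)\,(c\,\omega\tau p-C\omega^2p).$$
Take $\omega$ to be a small multiple of $\tau$. The right side is then at least $c\tau^2p^2n/\ell\ge c'\tau^2T$, which proves (B.10).

Finally, $\tau^2\ge c/\log n$. Combining (B.9) and (B.10) gives $\rho\ge cT(\log n)^{-16}$. With $s=s_0$, the right side of (B.8) is $O(\log n)$. This is negligible because $T$ is at least a positive power of $n$, and part (ii) follows. □

**Proof of Theorem 5.1:** the statements about $\hat f^c_\lambda$ and the minimax risk follow from Theorem 4.3. Put $\beta_0=1-\alpha$ for $\hat f_\lambda$, and $\beta_0=(1-3\alpha)/2$ for $\tilde f_\lambda$. In both cases we must show that the best maximum risk is asymptotic to $2\beta_0s\log n$.

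For the upper bounds take $\lambda^2=2\beta\log n$ with $\beta>\beta_0$. By (A.3),
$$R(\hat f_\lambda,f)\le s(1+\lambda)^2+Cn\,r(\lambda)\quad\text{on }\mathcal F.$$
For $\tilde f_\lambda$ use Proposition 5.1(i), noting that $T\le n^{(1-2\beta)/3}$ and $(1-2\beta)/3<\alpha$. In both cases the maximum risk is at most $(1+o(1))\,2\beta s\log n$. Let $\beta\downarrow\beta_0$.

For the lower bounds fix $0<\beta<\beta_0$ and put $a=\sqrt{2\beta\log n}$.

Suppose first that $\lambda\le a$. For large $n$ we have $f^0\in\mathcal F$. By (A.3), the risk of $\hat f_\lambda$ at $f^0$ is at least $c(n-s_0)r(a)=n^{1-\beta-o(1)}$. By Proposition 5.1(ii), the risk of $\tilde f_\lambda$ is at least $n^{(1-2\beta)/3-o(1)}$. In each case the exponent exceeds $\alpha$, so the risk is of larger order than $s\log n$, uniformly in $\lambda\le a$.

Suppose next that $\lambda\ge a$. Let $M$ be the largest power of two with $a^2M^3\le c_2n$, so that $M/s\to\infty$. Choose $s'=s-s_0$ indices of scale $n/M$ at which the coefficients of $f^0$ vanish. Let $v$ have coefficient $a$ at these indices and zero elsewhere. By (B.7), $f_\pm=f^0\pm v$ both belong to $\mathcal F$.

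Since $a\le\lambda$, we have $|\mathrm{st}_\lambda(x+a)-\mathrm{st}_\lambda(x-a)|\le|x|$ for all real $x$. Generate the data under $f_+$ and $f_-$ with the same noise. For either estimator, the two outputs then have expected squared distance at most $s'$. Writing $R_\pm$ for the two risks, the triangle inequality gives
$$2a\sqrt{s'}=\|f_+-f_-\|_2\le R_+^{1/2}+R_-^{1/2}+\sqrt{s'}.$$
Hence $\max(R_+,R_-)\ge(a-\frac12)^2s'\sim2\beta s\log n$. Letting $\beta\uparrow\beta_0$ completes the proof. □
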